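# Expectation propagation for log-concave likelihoods in $\tilde O(\sqrt d)$ sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation propagation (EP) approximates a posterior by a Gaussian that solves a system of moment equations. We show that these equations can be solved in a polynomial number of steps when the prior is Gaussian and the likelihood is a product of positive, bounded, log-concave functions of linear forms. With $d$ parameters and $n$ observations, a damped and annealed message-passing method comes within $\epsilon$ of an EP fixed point in $O(\sqrt d\,\log^4 n\,\log B+\log^2 n\,\log(1/\epsilon))$ sweeps, where $B$ bounds the size of the data. No smoothness, random design or large-sample assumption is needed. The method also fits ridge-regularized linear models with any nonnegative convex loss in $\tilde O(\sqrt d)$ Newton-type steps.

## 1. Introduction

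Gaussian process classification, Bayesian logistic regression and Poisson regression all call for an approximation to a *log-concave posterior*
$$\pi(x)\propto e^{-F(x)},\qquad F(x):=\tfrac12|x|^2+\sum_{i=1}^nV_i(a_i^Tx),\qquad x\in\mathbf R^d. \tag{1.1}$$
Here the Gaussian prior has been whitened, and each convex function $V_i:\mathbf R\to[0,\infty)$ is the negative logarithm of a likelihood factor, or *site*. Expectation propagation [16, 17] seeks a Gaussian that satisfies two moment equations per site. The solutions, called *EP fixed points*, are often very accurate [10]. To our knowledge, it has been open whether one can be found in a polynomial number of steps, even for the probit likelihood.

We give a method that does so for every model of the form (1.1). Like parallel EP, it alternates a matrix factorization with one-dimensional integrals. The number of sweeps depends only logarithmically on the scale of the features and of the likelihoods.

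The rest of this section surveys earlier work. Section 2 defines the method, section 3 proves that it converges, and section 4 applies it to Gaussian process classification and logistic regression.

**Notation:** The letters $c$ and $C$ stand for positive universal constants that may change between occurrences. A *quadratic* is a polynomial of degree at most two, taken modulo constants. We identify a Gaussian $q=N(\mu,\Sigma)$ with the quadratic $Q=-\log q$. Quadratics carry the inner product $\langle f,h\rangle_q=\operatorname{Cov}_q(f,h)$, with norm
$$\|f\|_q^2=|\Sigma^{1/2}\nabla f(\mu)|^2+\tfrac12\|\Sigma^{1/2}\,\nabla^2f\,\Sigma^{1/2}\|_F^2. \tag{1.2}$$
Thus $\|Q\|_q^2=d/2$. We measure the error of $q$ relative to $q^\star$ by $\|Q-Q^\star\|_q$, the standard deviation of the log density ratio.

### 1.1. Message-passing methods

The classical EP iteration has no general convergence guarantee. Rasmussen and Williams [19, section 3.6] record a conjecture of Csató that it converges for log-concave likelihoods. Dehaene and Barthelmé [3] show that it resembles Newton's method in a large-data limit and can diverge from a poor start. Their guarantees are local and assume bounded derivatives. Other analyses treat random designs in a large-system limit [21, 22].

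The *double-loop methods* of Heskes and Zoeter [7], Opper and Winther [18], and Seeger and Nickisch [20] approach stationary points of the EP free energy, but come with no polynomial iteration bound. From this line of work we take the idea of solving for the cavity that reproduces a given marginal. Our outer update is a natural gradient step, of the kind used by Khan and Lin [9] for variational inference and by Hasenclever et al. [6] for EP.

### 1.2. Path-following methods

Even the minimization of $F$ is delicate when the problem is badly scaled. For logistic loss, the Newton methods of Marteau-Ferey, Bach and Rudi [15] and of Doikov [4] have iteration bounds proportional to the norm of the solution or the diameter of a level set. Interior point methods for general losses avoid this dependence and take $\tilde O(\sqrt n)$ steps [13]. For linear programs, Lee and Sidford [12] reduce $\sqrt n$ to $\sqrt d$ with weights derived from leverage scores.

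Simulated annealing [8] and the closely related entropic barrier [1, 2] also need only $\tilde O(\sqrt d)$ stages, but each stage samples or integrates in $d$ dimensions. We use the cooling rate of [8] and, as in [12], the fact that leverage scores sum to at most $d$. We prove the following.

1. Wherever the residual of the EP equations is at most $c/\log n$, a damped sweep reduces it by a factor $1-c/\log^2n$ (Theorem 3.5).
2. With annealing, the method finds an EP fixed point from an explicit start in $\tilde O(\sqrt d)$ sweeps (Theorem 3.9).
3. Further annealing minimizes $F$ in $\tilde O(\sqrt d)$ sweeps (Corollary 4.2).

We modify the EP update, so these results do not decide Csató's conjecture about the classical iteration. We count real arithmetic operations and one-dimensional integrals, the primitives of classical EP.

## 2. Annealed expectation propagation

We assume $a_i\ne0$. By restricting to the span of the $a_i$, we also assume $d\le n$. Put $L=\log(4en)$ and fix
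$$B\ge\max_i\{B_0,\ n,\ |a_i|,\ V_i(1),\ V_i(-1)\},$$
where $B_0$ is a large universal constant. We embed (1.1) in the family
$$F_{\alpha,\beta}(x)=\tfrac\alpha2|x|^2+\beta\sum_iV_i(a_i^Tx),\qquad \alpha,\beta>0.$$

A log-concave density $p$ on $\mathbf R$ with mean 0 and variance 1 satisfies [14, section 5]
$$p\le1,\qquad p(0)\ge\tfrac18,\qquad \tfrac1e\le\Pr(z\ge0)\le1-\tfrac1e,\qquad p(z)\le Ce^{-c|z|}. \tag{2.1}$$
The last bound follows from the first two and log-concavity. Hence the modes of $p$, its moments of any fixed order, and $\mathbf E\log^2p$ are bounded by universal constants, and $\mathbf E|z|\ge1/4$. Let
$$\phi(z)=\big(z,\ (z^2-1)/\sqrt2\big)^T,\qquad \Gamma=\operatorname{Cov}_p\phi .$$
For a unit vector $y$, the set $\{z:|y^T\phi(z)|\le c\}$ has length at most $1/2$. Together with (2.1), this gives
$$cI\preceq\Gamma\preceq CI. \tag{2.2}$$
For the standard normal density, $\Gamma=I$.

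### 2.1. The classical iteration

EP replaces each $\beta V_i$ with a univariate quadratic $s_i$ and forms
$$Q(x)=\tfrac\alpha2|x|^2+\sum_is_i(a_i^Tx).$$
Let $q_i=N(m_i,v_i)$ be the law of $a_i^Tx$ under $q$. The *cavity* of site $i$ is $q_ie^{s_i}$, and its *tilted density* is proportional to $q_ie^{s_i-\beta V_i}$. We call $q$ an *EP fixed point* if it has such a representation in which every cavity is a proper Gaussian and the $i$th tilted density has mean $m_i$ and variance $v_i$.

The classical update holds a cavity fixed and changes the marginal to match the tilted moments.

### 2.2. Messages determined by the marginals

We hold the marginal fixed and solve for the cavity. Let $q$ be any nondegenerate Gaussian, and drop the site index. In the standardized variable $z=(a^Tx-m)/\sqrt v$, put $W_0(z)=\beta V(m+\sqrt v\,z)$ and
$$p_{b,\rho}(z)=\exp\big(-W_0(z)+bz-\tfrac\rho2(z^2-1)-J(b,\rho)\big),$$
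where $J$ normalizes the density.

**Definition 2.1.** Let $(b,\rho)$ solve the *site problem*
$$\operatorname*{minimize}_{b\in\mathbf R,\ \rho\ge0}\ J(b,\rho), \tag{2.3}$$
and let $\sigma^2$ be the variance of $p=p_{b,\rho}$. The *weight* of the site is $t=\sigma^{-2}-\rho$, and its *message* is $s=bz+tz^2/2$.

We record three properties of this construction.

1. The solution exists and is unique. Indeed, $J$ is lower semicontinuous, strictly convex, and finite for $\rho>0$. It is coercive because $0$ is interior to the convex hull of $\phi([-2,2])$.
2. The optimality conditions say that $p$ has mean 0, that $\sigma\le1$, and that $\rho(1-\sigma)=0$. Differentiation is justified because an integrable log-concave function has exponential tails.
3. The site is therefore *matched* ($\sigma=1$ and $t=1-\rho$), or *clipped* ($\rho=0$ and $t=\sigma^{-2}\ge1$), or both. In every case $t\ge0$; see Lemma 3.1.

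We regard each message as a quadratic in $x$ and define the *residual*
$$R(Q)=Q-\tfrac\alpha2|x|^2-\sum_is_i. \tag{2.4}$$
In terms of the unit vectors $\hat a_i=\Sigma^{1/2}a_i/\sqrt{v_i}$,
$$\Sigma^{1/2}\,\nabla^2R\,\Sigma^{1/2}=I-\alpha\Sigma-\sum_it_i\hat a_i\hat a_i^T. \tag{2.5}$$

**Proposition 2.2.** *The Gaussian $q$ is an EP fixed point if and only if $R(Q)=0$.*

*Proof.* If $R=0$, then (2.5) gives $t_i<1$, so each site is matched and has $\rho_i>0$. Its cavity $q_ie^{s_i}$ is proportional to $\exp(b_iz-\rho_iz^2/2)$, and the moment equations hold. Conversely, the cavities of a fixed point satisfy the optimality conditions of (2.3). Its site quadratics are therefore the messages, and $R=0$. ∎

A *sweep* with damping $\eta$ is the update $Q_+=Q-\eta R(Q)$. In coordinates it is a Newton-type step:
$$\Sigma_+^{-1}=(1-\eta)\Sigma^{-1}+\eta\Big(\alpha I+\sum_i\frac{t_i}{v_i}a_ia_i^T\Big),\qquad \mu_+=\mu-\eta\,\Sigma_+\Big(\alpha\mu+\sum_i\frac{b_i}{\sqrt{v_i}}a_i\Big).$$
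Apart from the site problems, it costs $O(nd^2)$ operations. We use the parameters
$$\delta=\frac{c_1}L,\qquad \eta=\frac{c_2}L,\qquad \theta=\frac{c_3}{\sqrt d\,L^4},\qquad \xi=\frac{c_3\epsilon}{L^3}.$$
The small universal constants $c_1,c_2,c_3$ are chosen in that order, and $B_0$ is chosen last.

> **Algorithm 1. Annealed EP**
>
> **Require:** an accuracy $\epsilon\in(0,1)$.
>
> 1. Set $\alpha=B^8$, $\beta=B^{-8}$ and $Q=\alpha|x|^2/2$.
> 2. While $\alpha>\beta$: set $\alpha\leftarrow\max\{e^{-\theta}\alpha,\beta\}$ and make one sweep.
> 3. While $\beta<1$: set both $\alpha$ and $\beta$ to $\min\{e^\theta\beta,1\}$ and make one sweep.
> 4. Make $\lceil c_3^{-1}L^2\log(1/\epsilon)\rceil$ more sweeps and return $q$.

### 2.3. Inexact messages

We allow an error of $\xi/n$ in each message, measured in $\|\cdot\|_q$. A *moment evaluation* computes the first four moments of one density $p_{b,\rho}$.

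We solve (2.3) with the help of a result of Lee, Sun and Saunders [11, section 3.2]. Suppose $\lambda^\star$ minimizes a smooth convex function plus a closed convex function. Suppose also that the Hessian of the smooth term is at least $m_0I$ and is $L_2$-Lipschitz. Then a unit proximal Newton step satisfies
$$|\lambda_+-\lambda^\star|\le\frac{L_2}{2m_0}|\lambda-\lambda^\star|^2. \tag{2.6}$$
Their proof, by nonexpansiveness of the scaled proximal mapping, uses the Hessian bounds only on the segment $[\lambda,\lambda^\star]$.

**Lemma 2.3.** *If $t\le3/2$, the message can be computed to within $\xi/n$ from one subgradient of $V$ and $O(\log\log(B/\epsilon))$ moment evaluations.*

*Proof.* Write $\lambda=(b,\rho)$ and let $\lambda^\star$ be the solution. Its density $p$ has variance in $[2/3,1]$. Start from $\lambda_0=(W_0'(0),1)$. Convexity of $W_0$ and the bound $p(0)\le\sqrt{3/2}$ give
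$$J(\lambda_0)\le-W_0(0)+\tfrac12\log(2\pi e),\qquad J(\lambda^\star)\ge-W_0(0)-\tfrac12\log\tfrac32 .$$
So $J(\lambda_0)\le J(\lambda^\star)+2$.

Let $\mathcal S$ be the closed convex set of feasible $\lambda$ with $J(\lambda)\le J(\lambda^\star)+3$. Optimality of $\lambda^\star$ gives $\mathrm{KL}(p\,\|\,p_\lambda)\le J(\lambda)-J(\lambda^\star)$. If $p_\lambda$ has mean $\bar z$ and standard deviation $\varsigma$, then (2.1) gives
$$\mathrm{KL}(p\,\|\,p_\lambda)\ge\log\varsigma+c(1+|\bar z|)/\varsigma-C.$$
Hence $|\bar z|\le C$ and $c\le\varsigma\le C$ on $\mathcal S$. The derivatives of $J$ are cumulants of $(z,(1-z^2)/2)$. By (2.1) and (2.2), the first three are bounded on $\mathcal S$, and $\nabla^2J\succeq cI$ there.

In particular, a feasible move of length at most $c$ from a point with $J\le J(\lambda^\star)+2$ stays in $\mathcal S$. Projected gradient steps with a small universal step length therefore converge at a universal linear rate. After $O(1)$ of them, switch to proximal Newton steps, with the indicator of $\{\rho\ge0\}$ as the nonsmooth term. These converge quadratically by (2.6). Finally, the coefficients $b$ and $\varsigma^{-2}-\rho$ of the message are Lipschitz on $\mathcal S$. ∎

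## 3. Convergence of annealed expectation propagation

Section 3.1 bounds the sensitivity of one message. Section 3.2 sums these bounds over the sites and proves local convergence. Section 3.3 shows that annealing keeps the iterates in the region of local convergence.

**Notation.** The constants $c$ and $C$ never depend on $c_1,c_2,c_3$. We write $w_i=t_i+1/(4n)$, and $z_i$ for the standardized variable of site $i$.

### 3.1. Sensitivity of a message

The next lemma is the main estimate. Its consequence $\rho\Gamma\preceq I$ is in the spirit of Hargé's refinement of the Brascamp–Lieb inequality [5]. We need to know by how much that inequality is strict.

**Lemma 3.1.** *Let $p=\exp(-\rho z^2/2-W)$ be a density with mean 0 and variance 1, where $\rho\ge0$ and $W:\mathbf R\to\mathbf R$ is convex. Put*
$$t=1-\rho,\qquad M=\Gamma^{-1}-I,\qquad k=-\Gamma^{-1}\operatorname{Cov}_p(\phi,\ \log p+z^2/2).$$
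*Then $t\ge0$. If $t=0$, then $M$ and $k$ vanish. Otherwise*
$$M\succeq-t\Big(1-\frac c{\log(e/t)}\Big)I,\qquad \|M\|+|k|\le Ct\log(e/t). \tag{3.1}$$

*Proof.* Let $W'$ be the right derivative of $W$. For a polynomial $h$, integration by parts gives
$$\mathbf Eh'=\mathbf E[(\rho z+W')h]. \tag{3.2}$$
The integrals converge because $p$ is unimodal with exponential tails. Taking $h=1$ and $h=z$ yields $\mathbf EW'=0$ and $\mathbf E[zW']=t$. On $\{z'<z\}$, define the nonnegative measure
$$d\omega=(W'(z)-W'(z'))(z-z')\,p(z)p(z')\,dz\,dz'.$$
Since $\mathbf EW'=0$,
$$\mathbf E[W'h]=\int\frac{h(z)-h(z')}{z-z'}\,d\omega .$$
So $\omega$ has mass $t$, and $t\ge0$. If $t=0$, then $W$ is affine and $p$ is standard normal. Assume from now on that $t>0$.

By symmetry,
$$\int zz'\,d\omega=\mathbf E[z^2W']\,\mathbf Ez-\mathbf E[zW']\,\mathbf Ez^2=-t.$$
Put $S=z+z'$. Taking $h=z^2$ and $h=z^3$ in (3.2) gives
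$$\rho\,\mathbf Ez^3=-\int S\,d\omega,\qquad \rho\,\mathbf Ez^4=3-t-\int S^2d\omega.$$
Equivalently,
$$\rho\Gamma=I-\Omega,\qquad \Omega:=\int\begin{bmatrix}1&S/\sqrt2\\ S/\sqrt2&S^2/2\end{bmatrix}d\omega. \tag{3.3}$$

By (2.2), there is a universal $\rho_0\in(0,1/2]$ with $\Gamma^{-1}\succeq2\rho_0I$. If $\rho<\rho_0$, then $M\succeq(\rho_0-t)I$ and $t\ge1/2$. Also $\|M\|+|k|\le C$ by (2.1) and (2.2), so (3.1) holds in this case.

Assume now that $\rho\ge\rho_0$. Strong log-concavity and the bound on the mode give $p(z)\le Ce^{-cz^2}$. We decompose $W$ into kinks. Since $W'(z)-W'(z')=W''((z',z])$, we have $\omega=\int\omega_\zeta\,W''(d\zeta)$, where
$$d\omega_\zeta=(z-z')\,\mathbf 1_{z'<\zeta\le z}\;p(z)p(z')\,dz\,dz'.$$
The mass of $\omega_\zeta$ is $N(\zeta)=\mathbf E[z\mathbf 1_{z\ge\zeta}]$. Thus $\nu(d\zeta)=N(\zeta)W''(d\zeta)$ has mass $t$.

Let $U=-\log p$, and let $Y>0$ exceed the mode. For $z>Y$ we have $W'(z)-W'(Y)\le U'(z)$, so
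$$\nu((Y,\infty))\le\mathbf E[zU'(z)\mathbf 1_{z>Y}]=Yp(Y)+\Pr(z>Y)\le Ce^{-cY^2}.$$
The left tail is bounded in the same way. Hence $\nu(|\zeta|>Y)\le\min\{t,Ce^{-cY^2}\}$ for all $Y\ge0$, and
$$\int(1+\zeta^2)\,d\nu\le Ct\log(e/t). \tag{3.4}$$

Next we make three estimates for a single kink. We take $\zeta\ge0$; reflection handles $\zeta<0$. Put $T(\zeta)=\Pr(z\ge\zeta)$. Because $\mathbf E[z\mid z\ge\zeta]\ge\max\{\zeta,1/8\}$, we have
$$N(\zeta)\ge c(1+\zeta)T(\zeta).$$
The tail $T$ is log-concave, so $T(\zeta+r)/T(\zeta)\le T(r)/T(0)\le Ce^{-cr}$ for $r\ge0$. Given $z\ge\zeta$, the overshoot $z-\zeta$ therefore has bounded moments.

1. We have $\int S^2d\omega_\zeta\le C(1+\zeta)^3T(\zeta)\le C(1+\zeta^2)N(\zeta)$. By (3.4), $\operatorname{tr}\Omega\le Ct\log(e/t)$.

2. Under $\omega_\zeta/N(\zeta)$, the conditional density of $z'$ given $z$ is proportional to $(z-z')p(z')\mathbf 1_{z'<\zeta}$. This function is at most $C(1+z)$, and its integral over $z'<0$ is at least $c(1+z)$. The conditional density is thus at most $C$, so the conditional variance of $S$ is at least $c$. Integrating over $\zeta$ gives $\int(S-r)^2d\omega\ge ct$ for every $r$. Hence $\det\Omega\ge ct^2$.

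3. Since $\mathbf EW'=0$, we have $W(z)-W(0)=\int W_\zeta(z)\,W''(d\zeta)$, where $W_\zeta(z)=(z-\zeta)_+-T(\zeta)z$ for $\zeta\ge0$, with the reflected formula for $\zeta<0$. Moreover $\mathbf E[|\phi|\,|W_\zeta|]\le C(1+\zeta^2)N(\zeta)$. By (3.4), $|\operatorname{Cov}_p(\phi,W)|\le Ct\log(e/t)$.

The first two estimates place the eigenvalues of $\Omega$ between $ct/\log(e/t)$ and $Ct\log(e/t)$. By (3.3),
$$M=\rho(I-\Omega)^{-1}-I\succeq-tI+\rho\Omega,\qquad M=\rho^{-1}\Gamma^{-1}(\Omega-tI).$$
These give the bounds on $M$. The third estimate bounds $k=\Gamma^{-1}\operatorname{Cov}_p(\phi,W-tz^2/2)$. ∎

**Lemma 3.2.** *Let $(m,v,\beta)$ follow a $C^1$ curve on which $t\le3/2$. Put $y=(\dot m/\sqrt v,\ \dot v/(\sqrt2v))^T$. The message, as a quadratic in $x$, is locally Lipschitz along the curve, and almost everywhere*
$$\dot s=(My)^T\phi(z)+\frac{\dot\beta}\beta\big(s+k^T\phi(z)\big). \tag{3.5}$$
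*Here $M$ and $k$ are a matrix and a vector that satisfy*
$$\frac{M+M^T}2\succeq-\Big[t-\frac cL\Big(t-\frac1{4n}\Big)\Big]I,\qquad \|M\|+|k|\le CLw,\qquad \|M-M^T\|\le Cw. \tag{3.6}$$

*Proof.* For a matched site, $M$ and $k$ are those of Lemma 3.1. Appendix A contains the calculation and treats clipped sites. ∎

### 3.2. Local convergence

In this section $\alpha$ and $\beta$ are fixed. We need two preliminary facts: the norm (1.2) varies slowly, and a small residual has a well-conditioned derivative.

**Lemma 3.3.** *If $D$ is a quadratic with $\|D\|_q\le c$, then $Q+D$ defines a Gaussian $q'$. Its mean satisfies $|\Sigma^{-1/2}(\mu'-\mu)|\le C\|D\|_q$, and for all quadratics $f,h$,*
$$|\langle f,h\rangle_{q'}-\langle f,h\rangle_q|\le C\|D\|_q\|f\|_q\|h\|_q.$$

*Proof.* By affine invariance, take $q=N(0,I)$. Then $\Sigma'=(I+\nabla^2D)^{-1}$ and $\mu'=-\Sigma'\nabla D(0)$, so $\|\Sigma'-I\|+|\mu'|\le C\|D\|_q$. Substitute these bounds and $\nabla f(\mu')=\nabla f(0)+\nabla^2f\,\mu'$ into (1.2). This proves the inequality for $f=h$, and polarization gives the rest. ∎

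For a quadratic $f$, put $y_i(f)=\operatorname{Cov}_q(\phi(z_i),f)\in\mathbf R^2$. If $Q$ moves with velocity $-f$, then $y_i(f)$ is the vector $y$ of Lemma 3.2 for site $i$. Almost everywhere, therefore,
$$\dot R=-Hf,\qquad Hf:=f+\sum_i\big(M_i\,y_i(f)\big)^T\phi(z_i). \tag{3.7}$$

**Lemma 3.4.** *Suppose $\|R(Q)\|_q\le2\delta$. Then $\alpha\Sigma\preceq2I$ and every $t_i\le3/2$. Moreover, for all quadratics $f$,*
$$\sum_iw_i\le2d,\qquad \sum_iw_i|y_i(f)|^2\le2\|f\|_q^2. \tag{3.8}$$
*For any matrices $M_i$ that satisfy (3.6),*
$$\|f\|_q^2+\|Hf\|_q^2\le CL\,\langle f,Hf\rangle_q,\qquad \|Hf\|_q\le CL\|f\|_q. \tag{3.9}$$

*Proof.* By (1.2) and (2.5),
$$\alpha\Sigma+\sum_it_i\hat a_i\hat a_i^T\preceq(1+3\delta)I.$$
This bounds $\alpha\Sigma$ and each $t_i$. Taking the trace bounds $\sum_iw_i$.

Put $g=\Sigma^{1/2}\nabla f(\mu)$ and $A=\Sigma^{1/2}\nabla^2f\,\Sigma^{1/2}$. Then $y_i(f)=(\hat a_i^Tg,\ \hat a_i^TA\hat a_i/\sqrt2)^T$. Since $(\hat a_i^TA\hat a_i)^2\le\hat a_i^TA^2\hat a_i$,
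$$\sum_it_i|y_i(f)|^2\le(1+3\delta)\|f\|_q^2,\qquad |y_i(f)|\le\|f\|_q.$$
This proves (3.8). With (3.6), it also gives
$$\langle f,Hf\rangle_q\ge\Big[1-\Big(1-\frac cL\Big)(1+3\delta)-\frac c{4L}\Big]\|f\|_q^2\ge\frac c{2L}\|f\|_q^2,$$
provided $c_1\le c/12$.

Split $H$ into its self-adjoint part $H_1$ and its skew part $H_2$. By (3.6), (3.8) and the Cauchy–Schwarz inequality, $\|H_1\|\le CL$ and $\|H_2\|\le C$. Since $H_1$ is positive,
$$\|Hf\|_q^2\le2\|H_1\|\langle f,H_1f\rangle_q+C\|f\|_q^2\le CL\langle f,Hf\rangle_q.$$
Both parts of (3.9) follow. ∎

**Theorem 3.5.** *Suppose $\|R(Q)\|_q\le\delta$. With $\kappa=c\eta/L$, the following hold.*

1. *An exact sweep gives $\|R(Q_+)\|_{q_+}\le(1-\kappa)\|R(Q)\|_q$.*
2. *Repeated exact sweeps converge to an EP fixed point $q^\star$. It satisfies $\|Q-Q^\star\|_q\le CL\|R(Q)\|_q$ and $\alpha|\mu-\mu^\star|^2\le2$.*
3. *After a sweep with inexact messages, the residual norm is at most $(1-\kappa)\|R(Q)\|_q+C\xi$.*

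*Proof.* Let $R_0=R(Q)$. For $0\le r\le\eta$, use the subscript $r$ for the residual, norm and operator (3.7) at $Q-rR_0$. Let $[0,\bar r]$ be the largest initial subinterval of $[0,\eta]$ on which $\|R_r\|_r\le2\delta$. On this interval,
$$R_r=R_0-\int_0^rH_uR_0\,du.$$
Put $E(u)=\langle R_0,H_uR_0\rangle_u$. Lemmas 3.3 and 3.4 give
$$\|R_0\|_0^2+\|H_uR_0\|_0^2\le CL\,E(u),\qquad |\langle R_0,H_uR_0\rangle_0-E(u)|\le C\eta\delta L\,E(u).$$
Expand the square and apply the Cauchy–Schwarz inequality to the integral. For small $c_2$,
$$\|R_r\|_0^2\le\|R_0\|_0^2-(2-C\eta L)\int_0^rE(u)\,du\le\Big(1-\frac{cr}L\Big)\|R_0\|_0^2.$$
Passing from $\|\cdot\|_0$ to $\|\cdot\|_r$ costs a factor $1+Cr\delta$. For small $c_1$ we obtain
$$\|R_r\|_r\le\Big(1-\frac{cr}{4L}\Big)\|R_0\|_0\le\delta.$$
By continuity $\bar r=\eta$, which proves the first claim.

The lengths of successive exact sweeps, each in its own norm, sum to at most
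$$\eta\|R_0\|_0/\kappa\le CL\|R_0\|_0\le Cc_1.$$
By Lemma 3.3, all these norms are within a factor of two of $\|\cdot\|_q$, and the iterates converge to a Gaussian $q^\star$ with $\|Q-Q^\star\|_q\le CL\|R_0\|_0$. Its residual vanishes by continuity. Lemma 3.3 also gives $|\Sigma^{-1/2}(\mu-\mu^\star)|\le1$. Since $\alpha\Sigma\preceq2I$, the second claim follows.

An inexact sweep ends at $Q_++D$ with $\|D\|_q\le\eta\xi$. On the segment from $Q_+$ to $Q_++D$, Lemmas 3.3 and 3.4 bound the growth rate of the residual norm by $CL\eta\xi\le C\xi$, as long as that norm is at most $2\delta$. For small $c_3$ we have $C\xi<\delta$, so the bound holds on the whole segment. ∎

### 3.3. Global convergence

We first locate the mean of a fixed point. We then bound the effect of annealing on the residual and check the starting point.

**Lemma 3.6.** *Let $\mu$ be the mean of an EP fixed point for $F_{\alpha,\beta}$. For every $x$,*
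$$F_{\alpha,\beta}(x)\ge F_{\alpha,\beta}(\mu)+\tfrac\alpha2|x-\mu|^2-d.$$

*Proof.* Every site is matched. The function $W$ of Lemma 3.1 equals $W_0-bz$ up to a constant. Using convexity, $\mathbf EW'=0$, $\mathbf E[zW']=t$ and Jensen's inequality, we find for every $\zeta$ that
$$W(\zeta)\ge\mathbf E[W(z)+W'(z)(\zeta-z)]\ge W(0)-t.$$
In the original variables,
$$\beta V_i(a_i^Tx)\ge\beta V_i(a_i^T\mu)+\frac{b_i}{\sqrt{v_i}}\,a_i^T(x-\mu)-t_i.$$
The equation $R=0$ gives $\sum_ib_ia_i/\sqrt{v_i}=-\alpha\mu$ and, by (2.5), $\sum_it_i\le d$. Sum over $i$ and add $\alpha|x|^2/2$. ∎

**Lemma 3.7.** *Fix $Q$. Suppose either that $\beta=B^{-8}$ and $\log\alpha$ decreases at unit speed, or that $\alpha=\beta$ and $\log\beta$ increases at unit speed. While $\|R\|_q\le\delta$, we have $\|\dot R\|_q\le CL\sqrt d$ almost everywhere.*

*Proof.* In the first case the messages do not change, so $\dot R=\alpha|x|^2/2$. By (1.2) and $\alpha\Sigma\preceq2I$,
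$$\|\dot R\|_q^2\le2\alpha|\mu|^2+2d.$$
Theorem 3.5 supplies a fixed point for the current parameters with $\alpha|\mu-\mu^\star|^2\le2$. Apply Lemma 3.6 to it at $x=0$. Since $V_i\ge0$,
$$\alpha|\mu^\star|^2\le d+\beta\sum_iV_i(0)\le d+1.$$
Hence $\|\dot R\|_q\le C\sqrt d$.

In the second case, (2.4) and (3.5) give
$$\dot R=R-Q-\sum_ik_i^T\phi(z_i).$$
The first two terms have norms at most $\delta$ and $\sqrt{d/2}$. To bound the third, take $f$ with $\|f\|_q=1$. By (3.6) and (3.8),
$$\Big|\sum_ik_i^Ty_i(f)\Big|\le CL\Big(\sum_iw_i\Big)^{1/2}\Big(\sum_iw_i|y_i(f)|^2\Big)^{1/2}\le CL\sqrt d.\qquad∎$$

**Lemma 3.8.** *The starting point of Algorithm 1 satisfies $\|R(Q)\|_q\le\delta/2$.*

*Proof.* Each site has $m=0$ and $\sqrt v\le B^{-3}$. Thus $W_0\ge0$ everywhere, and $W_0\le B^{-7}$ on $[-B^3,B^3]$.

Let $J_0$ be the function $J$ for $W_0=0$. It is minimized at $(0,1)$ and is strongly convex on the disc of radius $1/2$ about that point. On this disc, Chebyshev's inequality gives
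$$J_0-CB^{-6}\le J\le J_0.$$
Since $J$ is convex, its minimizer is within $CB^{-3}$ of $(0,1)$. The site is therefore matched, and $\|s\|_q\le CB^{-3}$. Summing over the sites gives $\|R\|_q\le CB^{-2}$, which is at most $\delta/2$ because $B\ge\max\{B_0,n\}$. ∎

**Theorem 3.9.** *For every model (1.1), Algorithm 1 returns a Gaussian $q$ with $\|Q-Q^\star\|_q\le\epsilon$ for some EP fixed point $q^\star$ of that model. It makes*
$$O\big(\sqrt d\,L^4\log B+L^2\log(1/\epsilon)\big),\qquad L=\log(4en),$$
*sweeps. Each sweep uses $O(nd^2)$ operations of linear algebra, one subgradient of each $V_i$, and $O(n\log\log(B/\epsilon))$ moment evaluations.*

*Proof.* We show by induction that the residual norm is at most $\delta/2$ after every sweep in steps 2 and 3. It is so at the start by Lemma 3.8.

Since $\kappa\delta=cc_1c_2/L^3$, we can choose $c_3$ so that $CL\sqrt d\,\theta$ and $C\xi$ are both at most $\kappa\delta/4$. By Lemma 3.7 and continuity, one change of parameters raises the residual norm to at most $(1+\kappa/2)\delta/2<\delta$. By Theorem 3.5, the next sweep brings it to at most
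$$(1-\kappa)\Big(1+\frac\kappa2\Big)\frac\delta2+\frac{\kappa\delta}4\le\frac\delta2.$$
This completes the induction. Steps 2 and 3 make at most $24\theta^{-1}\log B+2$ sweeps.

In step 4 we have $\alpha=\beta=1$. After $j$ sweeps, the residual norm is at most $e^{-\kappa j}\delta/2+C\xi/\kappa$. For small $c_3$, the prescribed number of sweeps makes $e^{-\kappa j}\le\epsilon$. The second claim of Theorem 3.5 then supplies a fixed point with
$$\|Q-Q^\star\|_q\le CL(\epsilon\delta+\xi/\kappa)\le C(c_1+c_3/c_2)\,\epsilon\le\epsilon.$$

Messages are computed only where the residual norm is at most $\delta$. There every $t_i\le3/2$, so Lemma 2.3 bounds their cost. ∎

## 4. Applications

### 4.1. Gaussian process classification

Let $K$ be a kernel matrix of rank $d$ with diagonal entries in $(0,K_{\max}]$, where $K_{\max}\ge2$. Factor $K=AA^T$ with $A\in\mathbf R^{n\times d}$, and let $a_i$ be the $i$th row of $A$ multiplied by the label $\pm1$. The probit and logit models have the form (1.1), with $V_i(u)=-\log\Phi(u)$ and $V_i(u)=\log(1+e^{-u})$ respectively. In both cases $V_i(\pm1)\le2$ and $|a_i|^2\le K_{\max}$, so Theorem 3.9 gives the following.

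**Corollary 4.1.** *An EP fixed point for Gaussian process classification can be computed to accuracy $\epsilon$ in $O(\sqrt d\,L^4\log(nK_{\max})+L^2\log(1/\epsilon))$ sweeps.*

The linear algebra costs $\tilde O(n^{3.5})$ operations in total. The bound does not involve the labels or the smallest eigenvalue of $K$.

### 4.2. Logistic regression and other convex losses

Annealing past $\beta=1$ concentrates the approximation at the minimizer $x^\star$ of $F$.

**Corollary 4.2.** *Run steps 1–3 of Algorithm 1, but end step 3 at $\beta=8d/\epsilon^2$. Then $|\mu-x^\star|\le\epsilon$, and the number of sweeps is $O(\sqrt d\,L^4\log(B/\epsilon))$.*

*Proof.* The induction in Theorem 3.9 does not use $\beta\le1$. Theorem 3.5 therefore gives a fixed point for $F_{\beta,\beta}=\beta F$ with $|\mu-\mu^\star|^2\le2/\beta$. Lemma 3.6 at $x=x^\star$ gives $|\mu^\star-x^\star|^2\le2d/\beta$. The two distances sum to at most $\epsilon$. ∎

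Consider logistic regression with features in the unit ball and ridge parameter $\lambda\le1$. After rescaling, $|a_i|\le\lambda^{-1/2}$, and the corollary gives $O(\sqrt d\,L^4\log(2n/(\lambda\epsilon)))$ Newton-type steps. By comparison, the bound in [15, Theorem 1] can grow like $\lambda^{-1/2}$, and the method of [13] takes $\tilde O(\sqrt n)$ steps.

The corollary extends the $\sqrt d$ iteration count of [12] from linear programs to general convex losses. This comparison concerns iterations only. Our sweeps compute all marginal variances exactly, whereas [12] and [13] use cheaper approximate linear algebra.

## 5. Conclusion

For the log-concave models (1.1), an EP fixed point can be computed with polynomially many arithmetic operations and one-dimensional integrals. The proof rests on three facts:

1. The derivative of a message is bounded, up to a logarithm, by the weight of its site.
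2. The destabilizing part of that derivative is smaller than the weight by an inverse logarithmic fraction.
3. Near a fixed point the weights behave like leverage scores, so their sum is $O(d)$ however many sites there are.

The method has some limitations. Tempered sites require quadrature even for the probit likelihood, where the classical update has a closed form. We have not optimized the constants or the powers of $\log n$, and we have not tested the method numerically. The analysis does not cover likelihoods that vanish on a half-line or sites that depend on several linear forms.

## Appendix A. Proof of Lemma 3.2

*Regularity.* In the variable $u=a^Tx$, write the logarithm of the cavity as $\ell(u)=gu-ru^2/2$. Up to an additive constant, the objective of (2.3) is
$$\log\int e^{-\beta V(u)+gu-ru^2/2}\,du-gm+\tfrac r2(v+m^2),\qquad r\ge0.$$
Near a solution, this function is smooth in $(g,r,m,v,\beta)$ up to the boundary $r=0$. At a boundary solution this follows from dominated convergence. The tilted density has exponential tails, and small changes in $g$ and $\beta$ only raise it to a power near one and apply a small linear tilt.

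Extend the function to $r<0$ by its second-order Taylor polynomial in $r$. Its Hessian in $(g,r)$ is positive definite near the solution. By the implicit function theorem, the solution is locally a continuous selection of at most two $C^1$ branches: the unconstrained stationary point (matched) and the minimizer on $r=0$ (clipped). The message is then also such a selection. Along a $C^1$ curve it is locally Lipschitz, and almost everywhere it has the derivative of an active branch.

We compute these derivatives with $z$ frozen at the current standardization.

*Matched branch.* Here $s=\ell-\log q_i$, and the derivative of $\log q_i$ is $y^T\phi$. Write $\dot\ell=\lambda^T\phi$. Differentiating the moment equations gives
$$\Gamma\lambda-\frac{\dot\beta}\beta\operatorname{Cov}_p(\phi,W_0)=y.$$
Modulo constants, $W_0=s-\log p-z^2/2$, and $s$ is a linear combination of the entries of $\phi$. Substitution yields (3.5), with the symmetric matrix $M$ and the vector $k$ of Lemma 3.1.

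If $t\ge1/(4n)$, then $\log(e/t)\le L$, and (3.1) implies (3.6). If $t<1/(4n)$, then (3.6) follows from $M\succeq-tI$ and $t\log(e/t)\le L/(4n)$.

*Clipped branch.* Here $1\le t\le3/2$. In the frozen variable, $\ell=bz$ and $s=bz+t(z-\bar z)^2/2$, where $\bar z$ and $1/t$ are the mean and variance of the tilted density. At the current point, $\bar z=0$ and $\dot{\bar z}=y_1$. Since the branch is $C^1$, we may vary the marginal and $\beta$ separately.

With $\beta$ fixed, differentiating the mean and the variance gives $\dot b=ty_1$ and $\dot t=-t^3y_1\mathbf Ez^3$. Hence $\dot s=\dot t\,z^2/2$, that is,
$$M=-\frac{t^3\,\mathbf Ez^3}{\sqrt2}\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$
Bubeck and Eldan [2] prove that a centered log-concave real random variable satisfies $|\mathbf Ez^3|\le2(\mathbf Ez^2)^{3/2}$. Therefore $\|M\|\le C$ and
$$\tfrac12(M+M^T)\succeq-t\sqrt{t/2}\,I\succeq-0.9\,tI.$$

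With the marginal fixed and $\dot\beta/\beta=1$, the tilted log density has derivative $\log p+(\dot b-b)z$, up to a constant. Its mean does not move, so
$$\dot b-b=-t\operatorname{Cov}_p(z,\log p),\qquad \dot t=-t^2\operatorname{Cov}_p\big(z^2,\ \log p+(\dot b-b)z\big).$$
Both quantities are bounded by (2.1). Thus $\dot s-s=k^T\phi$, where $k=(\dot b-b,\ (\dot t-t)/\sqrt2)^T$ satisfies $|k|\le C$. Since $w\ge1$, this proves (3.5) and (3.6) on the clipped branch. ∎
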